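\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{theoremA}{Theorem A}

\begin{document}

\title{A Short Proof of the Kernel Condition for Preserving Topology Privacy by Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the existence theorem of Li, He, Hendrickx, and Dimarogonas for topology-preserving feedback.
The theorem concerns a strongly connected consensus network with an $n\times n$ row-stochastic matrix $W$, observed through a matrix $C$.
It assumes that $W$ and $C$ have a common nonzero null vector and that $W$ has at least $3n$ nonzero entries.
It then provides a nonzero feedback under which the observed Hankel matrix has rank below $n$, the consensus value is kept, the weights stay nonnegative, and no link between distinct nodes is added.
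We show that $(I-W)/2$ is such a feedback.
The proof needs no eigenvalue perturbation, no counting of equations, and no bound on the number of entries.
This feedback may create self-loops, which the problem allows.
If new self-loops are also forbidden and $W$ is primitive, a short count shows that the common null vector and $3n-2$ nonzero entries suffice.
\end{abstract}

\section{Introduction}

In a consensus protocol, each node of a network system (NS) repeatedly replaces its state by a weighted average of the states it receives \cite{olfati}.
The weights form the topology matrix, which an operator may wish to keep from anyone who watches the network run.

\subsection{Motivations}

An observer of an $n$-node NS can recover the topology matrix up to similarity when the Hankel matrix of its measurements has rank $n$.
Li, He, Hendrickx, and Dimarogonas \cite{source} therefore ask for a local feedback under which this rank is below $n$ and the consensus value is unchanged.
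Their main existence result, \cite[Theorem~1]{source}, provides one under two hypotheses: the topology and observation matrices share a null vector, and the network has at least $3n$ edges, self-loops included.

Their proof, the only one we know, counts the equations of a linear system in the entries of the feedback.
It then shrinks a solution until the closed loop converges.
That step relies on two results of \cite{cdc}: a spectral test for consensus, obtained from the Jordan form, and a perturbation theorem, obtained from Bauer--Fike bounds.
Our aim is to do without the count and both of these results.

\subsection{Related Works}

Conditions for identifying a network from data are studied in \cite{waarde}.
Existing defenses include added noise \cite{noise} and low-rank control \cite{mao}.
In observability blocking \cite{maruf,moreno}, feedback places a closed-loop eigenvector in the kernel of the observation matrix.
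The same mechanism lowers the rank in \cite{source} and in this paper.

The closest earlier construction is the Laplacian feedback $-\alpha(I-W)$, $\alpha>0$, of Li, He, and Dimarogonas \cite{cdc}, where $W$ is the topology matrix.
It is used there and in \cite[Sec.~IV-A]{source} for another purpose, namely to bias the estimate of an observer who sees all states.
Its gain is chosen from the spectrum of $W$, and it produces a negative weight at any node without a self-loop.
We use the opposite sign, which turns $W$ into the familiar lazy version of a Markov chain \cite[Sec.~1.3]{lpw}.
The matrix is therefore classical. What we add is the observation that it proves the existence theorem.

\subsection{Contributions}

The proof in \cite{source} requires the feedback to annihilate the common null vector $v$.
It is enough that the feedback maps $v$ to a multiple of itself, and $I-W$ does so.
For a strongly connected row-stochastic $W$ with such a vector $v$, this gives two results.
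\begin{itemize}
\item Every feedback $\epsilon(I-W)$ with $0<\epsilon<1$ solves the problem.
This proves \cite[Theorem~1]{source} in full and removes its hypothesis on the number of edges.
\item If self-loops may not be added either, then a solution exists when $W$ is primitive and has at least $3n-2$ nonzero entries.
Only this supplement uses a count, and it still needs no spectral argument.
\end{itemize}
The other theorems of \cite{source}, including those on distributed design, are not revisited.

Section~\ref{sec:pre} states the problem and the theorem.
Section~\ref{sec:main} contains the proofs, Section~\ref{sec:ex} works out an example, and Section~\ref{sec:con} closes the paper.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

The setting is that of \cite{source}.
The graph of a nonnegative $n\times n$ matrix $P$ has an edge $(i,j)$ whenever $P_{ij}>0$.
We call $P$ row-stochastic if $P\bm{1}=\bm{1}$, where $\bm{1}$ is the all-one vector, and primitive if all entries of $P^k$ are positive for some $k\ge1$.
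Since $(P^k)_{ij}>0$ exactly when a walk of length $k$ leads from $i$ to $j$, primitivity depends only on the graph.

\subsection{Network System Model}

The nominal NS is $x^*_{t+1}=Wx^*_t$ with $x_0^*=x_0\in\mathbb{R}^n$.
Let $z$ be the number of pairs $(i,j)$ with $W_{ij}\neq0$.

\begin{assumption}\label{assu}
$W$ is a row-stochastic matrix with a strongly connected graph.
\end{assumption}

Let $\pi$ be the stationary vector of $W$, that is, the positive vector with $\pi^\intercal W=\pi^\intercal$ and $\pi^\intercal\bm{1}=1$.
The intended consensus point is $(\pi^\intercal x_0)\bm{1}$.
A feedback $K\in\mathbb{R}^{n\times n}$ changes the dynamics to
\begin{equation}
x_{t+1}=\tilde W x_t,\qquad \tilde W=W+K .
\end{equation}

\subsection{Topology Identifiability from Observed Data}

The observer records $y_t=Cx_t$ for $0\le t<T$, where $C\in\mathbb{R}^{m\times n}$ and $T\ge nm+n-1$.
Its Hankel matrix $\tilde Y$ has the block $y_{k+t}$ in position $(k,t)$, for $0\le k<n$ and $0\le t\le T-n$.
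Because $y_{k+t}=C\tilde W^kx_t$, we have the standard factorization
\begin{equation}\label{eq:factor}
\tilde Y=Q_o\,[x_0,\cdots,x_{T-n}],\qquad
Q_o=\begin{bmatrix}C\\ C\tilde W\\ \vdots\\ C\tilde W^{n-1}\end{bmatrix},
\end{equation}
which is also used in \cite{source}.
The matrix $Q_o$ has $n$ columns.

\subsection{Problem of Interest}

The topology unsolvability problem \cite[(11)]{source} is
\begin{subequations}
\begin{align}
P_a:\quad\text{Find}~~&K\nonumber\\
\text{s.t.}~~&\lim_{t\to\infty}x_t=(\pi^\intercal x_0)\bm{1},\label{c:conv}\\
&\tilde W_{ij}\ge0~\text{for all}~i,j,\label{c:pos}\\
&K_{ij}=0~\text{if}~W_{ij}=0~\text{and}~i\ne j,\label{c:sparse}\\
&\operatorname{rank}(\tilde Y)<n.\label{c:rank}
\end{align}
\end{subequations}
A solution is non-trivial if $K\ne0$.
The result to be proved is the following.

\begin{theoremA}[{\cite[Theorem~1]{source}}]
Under Assumption~\ref{assu}, $P_a$ has a non-trivial solution provided that $z>3n-1$ and
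\begin{equation}\label{eq:kernel}
\ker(W)\cap\ker(C)\ne\{0\}.
\end{equation}
\end{theoremA}

The observer is introduced in \cite{source} for an observable nominal system.
Condition \eqref{eq:kernel} makes $(W,C)$ unobservable, so we read Theorem~A without that convention. It would otherwise be vacuous.

\section{Privacy Preservation Conditions Analysis}\label{sec:main}

Sec.~\ref{sub:lazy} proves Theorem~A, and Sec.~\ref{sub:strict} treats the variant with no new self-loops.
Both use the classical convergence theorem for repeated averaging.
We include its usual proof (see, e.g., \cite[Ch.~IV]{ks}).

\begin{lemma}\label{le:conv}
If $P$ is row-stochastic and primitive, and $\pi^\intercal P=\pi^\intercal$, then $P^tx\to(\pi^\intercal x)\bm{1}$ for every $x\in\mathbb{R}^n$.
\end{lemma}

\begin{proof}
Let $a_t$ and $b_t$ be the smallest and largest entries of $P^tx$.
Averaging gives $a_t\le a_{t+1}\le b_{t+1}\le b_t$, so $a_t$ has a finite limit $c$.
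Choose $k$ and $\delta>0$ such that all entries of $P^k$ are at least $\delta$.
Each row of $P^k$ puts weight at least $\delta$ on the entry $b_t$, so
\[
\delta\,(b_t-a_t)\le a_{t+k}-a_t\to0 .
\]
Hence $P^tx\to c\bm{1}$, and $c=\lim_t\pi^\intercal P^tx=\pi^\intercal x$.
\end{proof}

\subsection{Solve $P_a$ by Making the NS Lazy}\label{sub:lazy}

The next theorem contains Theorem~A and places no condition on $z$.

\begin{theorem}\label{th:main}
Let Assumption~\ref{assu} and \eqref{eq:kernel} hold, and let $0<\epsilon<1$.
Then
\begin{equation}\label{eq:lazy}
K=\epsilon(I-W)
\end{equation}
is a non-trivial solution to $P_a$ for every $x_0$ and $T$.
\end{theorem}

\begin{proof}
First, $\tilde W=\epsilon I+(1-\epsilon)W$ is row-stochastic and satisfies $\pi^\intercal\tilde W=\pi^\intercal$.
Its graph is that of $W$ with a self-loop at every node, so \eqref{c:pos} and \eqref{c:sparse} hold.
Any node reaches any other in fewer than $n$ steps, and self-loops extend such a walk to exactly $n$ steps.
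Thus $\tilde W$ is primitive, and Lemma~\ref{le:conv} gives \eqref{c:conv}.

Next, take $v\ne0$ with $Wv=0$ and $Cv=0$.
Then $Kv=\tilde Wv=\epsilon v$, so $K\ne0$ and
\[
C\tilde W^kv=\epsilon^kCv=0\quad\text{for all}~k\ge0 .
\]
Hence $Q_ov=0$, and \eqref{eq:factor} gives $\operatorname{rank}(\tilde Y)\le\operatorname{rank}(Q_o)<n$.
\end{proof}

This finishes the proof of Theorem~A.
With $\epsilon=1/2$, each node moves halfway toward its usual update, and needs no knowledge of $\pi$, $v$, $C$, or the spectrum of $W$.
The proof also covers periodic $W$, which Assumption~\ref{assu} admits.

\begin{remark}
Under \eqref{eq:kernel}, the rank constraint already holds for $K=0$.
The content of Theorem~A is thus that some nonzero admissible feedback retains it.
We claim no privacy beyond what $P_a$ asks for.
In particular, \eqref{eq:lazy} keeps the ratios of the off-diagonal weights, a drawback that \cite[Sec.~IV-A]{source} points out for the Laplacian feedback.
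\end{remark}

\subsection{Solve $P_a$ Without New Self-Loops}\label{sub:strict}

Constraint \eqref{c:sparse} leaves the diagonal of $K$ free, exactly as in \cite[(11d)]{source}.
The feedback found in the original proof has the further property that $K_{ii}=0$ whenever $W_{ii}=0$.
The feedback \eqref{eq:lazy} shares this property when all nodes have self-loops.
We now obtain it for every primitive $W$ with enough edges, by adapting the count of \cite{source}.

\begin{theorem}\label{th:strict}
Let Assumption~\ref{assu} and \eqref{eq:kernel} hold, let $W$ be primitive, and let $z\ge3n-2$.
Then there is a $K\neq0$ that solves $P_a$ for every $x_0$ and $T$, and for which $W+K$ has the same graph as $W$, self-loops included.
\end{theorem}

\begin{proof}
Take $v\ne0$ with $Wv=0$ and $Cv=0$, so that $\pi^\intercal v=\pi^\intercal Wv=0$.
Let $K$ vanish wherever $W$ does, let $\mu\in\mathbb{R}$, and consider
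\begin{equation}\label{eq:system}
\pi^\intercal K=0,\qquad K\bm{1}=0,\qquad Kv-\mu v=0 .
\end{equation}
The first group of equations makes $K\bm{1}$ and $Kv-\mu v$ orthogonal to $\pi$.
One equation in each of the other two groups is therefore redundant.
This leaves $3n-2$ homogeneous linear equations in $z+1$ unknowns, so there is a solution $(K,\mu)\ne0$.
Here $K\ne0$, since $K=0$ would force $\mu=0$.

Scale the solution so that $|K_{ij}|<W_{ij}$ whenever $W_{ij}>0$.
Then $\tilde W$ is nonnegative and has the graph of $W$, which gives \eqref{c:pos}, \eqref{c:sparse}, and primitivity.
By \eqref{eq:system} and Lemma~\ref{le:conv}, \eqref{c:conv} holds.
Finally, $\tilde Wv=\mu v$ gives $Q_ov=0$, and hence \eqref{c:rank}.
\end{proof}

\begin{remark}
Primitivity is implicit in \cite[(2)]{source}, where the nominal NS is taken to converge.
It cannot be dropped from Theorem~\ref{th:strict}.
Indeed, suppose $W$ is periodic, $\tilde W$ has the same graph, and $x_0$ is the indicator vector of one cyclic class.
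Then each $x_t$ is supported on a single class, so $x_t$ cannot tend to the positive vector $(\pi^\intercal x_0)\bm{1}$.
\end{remark}

\section{Numerical Example}\label{sec:ex}

A network with three nodes shows the difference between the two theorems.
Let
\[
W=\frac12\begin{bmatrix}0&1&1\\0&1&1\\1&1&0\end{bmatrix},\qquad
C=\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix}.
\]
Here $W$ is primitive, $\pi=[1,3,2]^\intercal/6$, and $z=6=3n-3$.
The vector $v=[1,-1,1]^\intercal$ spans $\ker(C)$ and satisfies $Wv=0$.

\textit{With new self-loops.}
There are too few edges for Theorem~A.
Theorem~\ref{th:main} with $\epsilon=1/2$ still solves $P_a$, and gives
\[
\tilde W=\frac14\begin{bmatrix}2&1&1\\0&3&1\\1&1&2\end{bmatrix},\qquad \tilde Wv=\frac v2 .
\]

\textit{Without new self-loops.}
Suppose that $K\neq0$ vanishes wherever $W$ does, and satisfies \eqref{c:conv} and \eqref{c:pos} for every $x_0$.
Then $\tilde W^t\to\bm{1}\pi^\intercal$, so $\tilde W\bm{1}\pi^\intercal=\bm{1}\pi^\intercal=\bm{1}\pi^\intercal\tilde W$.
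Thus $K\bm{1}=0$ and $\pi^\intercal K=0$.
Together with \eqref{c:pos}, this forces
\[
K=s\begin{bmatrix}0&3&-3\\0&-1&1\\0&0&0\end{bmatrix},\qquad 0<|s|\le\frac16 .
\]
Now $C\tilde Wv=s[-4,2]^\intercal\ne0$, so $Q_o$ has rank $3$.
The states $x_0=[1,0,0]^\intercal$, $x_1=\frac12[0,0,1]^\intercal$, and $x_2=\frac14[1-6s,1+2s,0]^\intercal$ are linearly independent.
For this $x_0$ we get $\operatorname{rank}(\tilde Y)=3$, which violates \eqref{c:rank}.
Hence, for $n=3$, the bound $3n-2$ in Theorem~\ref{th:strict} cannot be lowered.

\section{Conclusions}\label{sec:con}

We proved the existence theorem of \cite{source} by checking one explicit matrix.
If a strongly connected row-stochastic $W$ shares a null vector with $C$, its lazy version keeps the consensus value and keeps that vector unobservable.
The number of edges matters only when new self-loops are forbidden, and then $3n-2$ edges suffice for primitive $W$.
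The case of an observable nominal system lies outside Theorem~A and is not settled by these arguments.

\begin{thebibliography}{10}

\bibitem{olfati}
R.~Olfati-Saber, J.~A. Fax, and R.~M. Murray, ``Consensus and cooperation in networked multi-agent systems,'' \emph{Proceedings of the IEEE}, vol.~95, no.~1, pp. 215--233, 2007.

\bibitem{source}
Y.~Li, J.~He, J.~M. Hendrickx, and D.~V. Dimarogonas, ``Preserving topology privacy of network systems by feedback: Conditions and distributed design,'' arXiv:2605.15743, 2026.

\bibitem{cdc}
Y.~Li, J.~He, and D.~V. Dimarogonas, ``Resistant topology inference in consensus networks: A feedback-based design,'' in \emph{IEEE 64th Conference on Decision and Control}, 2025, pp. 2563--2568; arXiv:2511.23023.

\bibitem{waarde}
H.~J. van Waarde, P.~Tesi, and M.~K. Camlibel, ``Topology identification of heterogeneous networks: Identifiability and reconstruction,'' \emph{Automatica}, vol. 123, p. 109331, 2021.

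\bibitem{noise}
Y.~Li, Z.~Wang, J.~He, C.~Chen, and X.~Guan, ``Preserving topology of network systems: Metric, analysis, and optimal design,'' \emph{IEEE Transactions on Automatic Control}, vol.~70, no.~6, pp. 3540--3555, 2025.

\bibitem{mao}
X.~Mao and J.~He, ``Unidentifiability of system dynamics: Conditions and controller design,'' \emph{IEEE Transactions on Automatic Control}, vol.~70, no.~2, pp. 1380--1387, 2025.

\bibitem{maruf}
A.~Al Maruf and S.~Roy, ``Observability-blocking control using sparser and regional feedback for network synchronization processes,'' arXiv:2103.08740, 2021.

\bibitem{moreno}
A.~Moreno and A.~Al Maruf, ``Observability blocking in a linear synchronization network with partial state measurements,'' arXiv:2608.25259, 2026.

\bibitem{lpw}
D.~A. Levin, Y.~Peres, and E.~L. Wilmer, \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2009.

\bibitem{ks}
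J.~G. Kemeny and J.~L. Snell, \emph{Finite Markov Chains}. Springer, 1976.

\end{thebibliography}

\end{document}
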